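# Optimal Comparison Inequalities for the Simplex-Based Proximal Multicategory Support Vector Machine

Claude

*Autonomous unpublished manuscript*

***Abstract*— The simplex-based proximal multicategory support vector machine (SPMSVM) of Fu, Chen and Ye minimizes a squared loss with a mixing parameter $\gamma\in[0,1]$. Their comparison inequality converts excess loss into excess misclassification risk. For $\gamma\neq\frac12$, it needs a lower bound $\delta>0$ on all category probabilities, and its constant diverges as $\delta\to0$. We determine the optimal comparison function and the best square-root constant for every $\gamma$, every $\delta\ge0$ and every number of categories $k$. For $\gamma<1$, no lower bound is needed and the best constant is bounded in $k$. For $\gamma=1$, it has order $\delta^{-1}$ rather than $\delta^{-3/2}$. For $\gamma<\frac12$, it is strictly larger than the constant that governs small risks. We also find the exact leading constant under the low noise condition. Finally, for $\gamma=1$ we replace the lower bound by a tail condition and obtain matching upper and lower rates, which show a phase transition at tail exponent two.**

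***Index Terms*— Calibration function, comparison inequality, excess risk, low noise condition, multicategory classification.**

## I. Introduction

Most classifiers are trained with a convex loss and then judged by their misclassification rate. A comparison inequality links the two criteria, and its quality limits every guarantee derived through it [2], [3], [4]. For binary margin losses, the optimal inequality is given by the $\psi$-transform of [2]. With more than two categories, the worst conditional distribution must be located in a high-dimensional simplex, and this problem is generally nonconvex.

Squared losses are attractive for multicategory problems because training reduces to a linear system. Fu, Chen and Ye [1] introduced the simplex-based least square (SLS) family, which contains the losses of [5], [6], [7] and [8]. Their main comparison result [1, Theorem 3] bounds the excess misclassification risk by a multiple of the square root of the excess SLS risk. Their low noise bound and their Bayes consistency result both rest on it. However, it assumes that all category probabilities are at least some $\delta>0$, which already fails for Gaussian categories.

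Sharper results are available for two members of the family. At $\gamma=\frac12$ the loss is ordinary least squares, which was analyzed in [3] and [8], and whose exact calibration function is known [9], [10]. At $\gamma=0$ it is a sum-to-zero constrained loss. Distribution-free bounds for such losses were obtained in [3], [11], [12] and [13], and their square-root growth was established in [14]. For a broad class of smooth losses, [10] expresses the calibration function as a Bregman distance between sets, leaving a nonconvex problem to be solved for each loss. Improved exponents under the noise condition of [16] appear in [2], [8], [12], [15] and [17]. To our knowledge, none of these works gives the optimal inequality for the SLS family.

In this study we solve that problem for the whole family. The results are as follows.

1. We determine the optimal comparison function and the best square-root constant for all $(k,\gamma,\delta)$. For each fixed $\gamma\notin\{\frac12,1\}$, the constant of [1] is reduced by a factor of order at least $k/\sqrt\delta$, and $\delta=0$ is allowed.
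2. Under the low noise condition, we determine the worst excess misclassification risk asymptotically, including its constant.
3. For $\gamma=1$, we give a necessary and sufficient moment condition for a square-root inequality, and the optimal rates under a polynomial tail condition.

Section II describes the loss and computes the cost of a wrong prediction. Section III states the main results and relates them to earlier bounds. Section IV concludes, and the Appendix contains the proofs.

## II. Simplex-Based Least Square Classification

### A. Loss Function and Excess Risks

Let $(X,Y)$ have distribution $\mathcal P$, where $X$ lies in a Euclidean space and $Y\in\{1,\dots,k\}$. Write $P_j(x)=\Pr(Y=j\mid X=x)$. We take $k\ge3$, since $k=2$ gives binary least squares.

Let $\mathbf w_1,\dots,\mathbf w_k\in\mathbb R^{k-1}$ be the unit vertices of a regular simplex centred at the origin. A measurable function $f$ with values in $\mathbb R^{k-1}$ has scores $g_j=\langle f,\mathbf w_j\rangle$. The map $f\mapsto g$ is a bijection onto $\mathcal V=\{g\in\mathbb R^k:\sum_jg_j=0\}$. The prediction is $\mathcal C_f=\operatorname{argmax}_jg_j$, with any fixed rule for ties. The SLS loss is

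$$\mathcal L(f,y)=\gamma(\alpha-g_y)^2+(1-\gamma)\sum_{j\ne y}(1+g_j)^2 .$$

As in [1], we assume $\gamma\in[0,1]$ and $b=\gamma\alpha+1-\gamma>0$. Let $\Delta\mathcal R(f)$ and $\Delta\mathcal E(f)$ be the excess misclassification risk and the excess $\mathcal L$-risk, both relative to all measurable functions.

For $\delta\in[0,1/k)$, let $\Sigma_\delta$ be the set of probability vectors with all entries at least $\delta$. Let $\mathfrak P_\delta$ be the class of distributions with $(P_1(X),\dots,P_k(X))\in\Sigma_\delta$ almost surely. Thus $\mathfrak P_0$ contains all distributions. Put

$$\theta=2\gamma-1,\qquad \Omega=1+(k-2)(1-\gamma),\qquad u=1-\gamma+\theta\delta,\qquad \rho=1-k\delta .$$

Note that $u>0$ unless $(\gamma,\delta)=(1,0)$. For $\delta>0$, Theorem 3 of [1] states that $\Delta\mathcal R\le C_\gamma\sqrt{\Delta\mathcal E}$ on $\mathfrak P_\delta$, with $C_\gamma$ listed in Table I below.

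The optimal comparison function is

$$\Psi_\delta(r)=\inf\{\Delta\mathcal E(f):\ \mathcal P\in\mathfrak P_\delta,\ \Delta\mathcal R(f)\ge r\},\qquad 0\le r\le\rho .$$

It is the largest nondecreasing function for which $\Psi_\delta(\Delta\mathcal R)\le\Delta\mathcal E$ throughout $\mathfrak P_\delta$. The best square-root constant and its small-risk counterpart are

$$C_*=\sup_{0<r\le\rho}\frac{r}{\sqrt{\Psi_\delta(r)}},\qquad C_{\rm loc}=\lim_{r\downarrow0}\frac{r}{\sqrt{\Psi_\delta(r)}} .$$

### B. Cost of a Wrong Prediction

For a probability vector $p$, define the weights $\omega_j=1-\gamma+\theta p_j\ge0$, whose sum is $\Omega$. Up to an additive constant, the conditional $\mathcal L$-risk is

$$Q_p(g)=\sum_j\omega_jg_j^2-2b\sum_jp_jg_j,\qquad g\in\mathcal V .$$

By symmetry, it suffices to study the cost of predicting category 2. For $J\subseteq\{1,\dots,k\}\setminus\{2\}$, let

$$D_J(p)=\inf\{Q_p(g):g\in\mathcal V,\ g_2\ge g_i\text{ for all } i\in J\}-\inf_{\mathcal V}Q_p .$$

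We write $D(p)$ when $J$ contains every $i\neq 2$. Let $t$ be the unique solution of $t-p_2=\sum_{i\in J}[p_i-t]_+$. Define the pooled vector $\bar p$ by $\bar p_2=t$, $\bar p_i=\min(p_i,t)$ for $i\in J$, and $\bar p_i=p_i$ otherwise. Its weights are denoted by $\bar\omega$. Finally, let

$$H(\omega)=\frac{k^2}{\sum_j\omega_j^{-1}},$$

with $H(\omega)=0$ if some weight vanishes.

**Proposition 1:** If $\gamma\ne\frac12$, then

$$D_J(p)=\frac{b^2}{\theta^2}\{H(\bar\omega)-H(\omega)\}.\tag{1}$$

Pooling is the standard device of order-restricted estimation [18], and (1) is in the spirit of the Bregman formula of [10]. The main difficulty lies in minimizing this difference of two concave functions over $p$.

## III. Exact Relaxation Error Analysis

### A. Optimal Comparison Function

For $\gamma<\frac12$, the worst conditional distributions belong to a one-parameter family. Given $\varepsilon\in[0,\rho]$ and $q\in[0,1]$, define $p^{\varepsilon,q}\in\Sigma_\delta$ by

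$$p_j=\delta+\min\{q,[\rho-\varepsilon-(j-3)q]_+\}\quad(j\ge3),\qquad p_1-p_2=\varepsilon,\qquad \sum_jp_j=1 .$$

In words, categories $3,\dots,k$ are filled in turn up to the level $\delta+q$. Any mass left over is shared equally by the first two categories.

**Theorem 1:** Let $k\ge3$ and $\delta\in[0,1/k)$.

(i) Suppose that $\gamma\ge\frac12$ and $(\gamma,\delta)\ne(1,0)$. Put $\sigma=1-(k-2)\theta\delta$ and $M=4u+(k-2)\sigma$. Then

$$\Psi_\delta(r)=\frac{4b^2k^2u^2r^2}{M\{\sigma M-(k-2)\theta^2r^2\}},\qquad C_*=C_{\rm loc}=\frac{M\sqrt\sigma}{2kub}\le\frac1{2ub}.\tag{2}$$

(ii) Suppose that $\gamma<\frac12$. Then $\Psi_\delta$ is the greatest convex minorant on $[0,\rho]$ of

$$\varepsilon\longmapsto\min_{0\le q\le1}D(p^{\varepsilon,q}),\tag{3}$$

where $D$ is given by (1). On an initial interval it has the following closed form. For $\xi\in(0,1]$, put $v=\xi\sqrt{2/(1+\xi^2)}$ and $T(\xi)=1+\xi+(k-2)v$. Whenever $T(\xi)\ge\Omega/u$,

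$$\Psi_\delta\Big(\frac{\Omega(1-\xi)}{|\theta|T(\xi)}\Big)=\frac{b^2\Omega}{\theta^2}\Big[1-\frac{k^2}{T(\xi)\{1+1/\xi+(k-2)/v\}}\Big].\tag{4}$$

Moreover, with $u_\varepsilon=u+\theta(\rho-\varepsilon)/(k-2)$,

$$\frac1{C_*^2}=\min_{0<\varepsilon\le\rho}\frac{b^2\{\Omega-H(u+\theta\varepsilon,u,u_\varepsilon,\dots,u_\varepsilon)\}}{\theta^2\varepsilon^2},\tag{5}$$

and

$$\frac1b\sqrt{\frac{2\Omega}k}=C_{\rm loc}<C_*\le\frac{\sqrt{2u}}b\le\sqrt{\frac k{k-1}}\,C_{\rm loc}.\tag{6}$$

(iii) If $(\gamma,\delta)=(1,0)$, then $\Psi_\delta\equiv0$.

Taking $\delta=0$ gives inequalities that hold for every distribution:

$$\Delta\mathcal R\le\frac{\sqrt{2(1-\gamma)}}{b}\sqrt{\Delta\mathcal E}\quad(\gamma\le\tfrac12),\qquad \Delta\mathcal R\le\frac{k+2-4\gamma}{2k(1-\gamma)b}\sqrt{\Delta\mathcal E}\quad(\tfrac12\le\gamma<1).$$

Hence, for $\gamma<1$, convergence of the excess $\mathcal L$-risk to zero always implies Bayes consistency. Part (iii) reflects a degeneracy at zero probabilities that was already noticed in [1].

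The two halves of the family behave differently. For $\gamma\ge\frac12$, the worst distribution puts all available mass on two categories, and the best constant is approached as the risk vanishes. For $\gamma<\frac12$, mass is spread over the other categories, and the best constant arises at a positive risk. For example, when $(k,\gamma,\delta)=(3,0,0)$, formula (5) reads

$$\frac1{C_*^2}=\min_{0<\varepsilon\le1}\frac{2-7\varepsilon(1-\varepsilon)}{\varepsilon^2\{1+\varepsilon(1-\varepsilon)\}} .$$

This gives $C_*\approx1.193$ at $\varepsilon\approx0.57$, whereas $C_{\rm loc}\approx1.155$.

### B. Sharp Constant Under Low Noise

Let $P_{(1)}(x)\ge P_{(2)}(x)$ be the two largest category probabilities.

**Assumption 1:** There are $a\ge0$ and $C>0$ such that $\Pr\{P_{(1)}(X)-P_{(2)}(X)\le h\}\le Ch^a$ for all $h>0$.

The version in [1] is stated for $h\le h^*$. It implies Assumption 1 with $C$ replaced by $\max\{C,(h^*)^{-a}\}$. A member of $\mathfrak P_\delta$ can satisfy Assumption 1 only if $C\rho^a\ge1$.

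**Theorem 2:** Let $(\gamma,\delta)\ne(1,0)$, $a>0$ and $C\rho^a\ge1$. Let $\Phi(\eta)$ be the supremum of $\Delta\mathcal R(f)$ over all $\mathcal P\in\mathfrak P_\delta$ satisfying Assumption 1 and all $f$ with $\Delta\mathcal E(f)\le\eta$. Put

$$K=\frac{a+2}{a+1}\Big\{\frac{C(a+2^{-a-1})}{a+2}\Big\}^{\frac1{a+2}} .$$

Then

$$\Phi(\eta)\le K(C_*^2\eta)^{\frac{a+1}{a+2}}\quad\text{for all }\eta>0,\qquad \lim_{\eta\downarrow0}\frac{\Phi(\eta)}{K(C_{\rm loc}^2\eta)^{\frac{a+1}{a+2}}}=1 .$$

Thus the exponent is optimal for every $\gamma$. The constant in the first bound is optimal for $\gamma\ge\frac12$. By (6), it is optimal within a factor $k/(k-1)$ for $\gamma<\frac12$.

### C. The Endpoint $\gamma=1$

Small probabilities obstruct a comparison inequality only at $\gamma=1$. This case is of practical interest, since it has the lowest error in [1, Table IV]. Let $P_{\min}(x)=\min_jP_j(x)$, and write $C_*(\delta)$ for the constant in (2).

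**Assumption 2:** There are $\beta>0$ and $L>0$ such that $\Pr\{P_{\min}(X)\le h\}\le Lh^\beta$ for all $h>0$.

**Theorem 3:** Let $\gamma=1$.

(i) Let $\nu$ be a probability law on $(0,1/k)$. Among distributions with $P_{\min}(X)\sim\nu$, the best constant in a square-root comparison inequality is $\{\int C_*(\delta)^2\,d\nu(\delta)\}^{1/2}$. It is finite if and only if $\int\delta^{-2}d\nu(\delta)<\infty$.

(ii) Let $a\ge0$, $C\ge2^a$ and $L\ge(2k)^\beta$. Let $\Phi_1(\eta)$ be the supremum of $\Delta\mathcal R(f)$ over all distributions satisfying Assumptions 1 and 2 and all $f$ with $\Delta\mathcal E(f)\le\eta$. As $\eta\downarrow0$,

$$\Phi_1(\eta)\asymp\begin{cases}\eta^{\beta/(\beta+2)},&\beta<2,\\[2pt] \sqrt{\eta\log(1/\eta)},&\beta=2,\\[2pt] \eta^{(a+1)/(a+2+2a/\beta)},&\beta>2,\end{cases}$$

with constants depending only on $k,\alpha,a,\beta,C$ and $L$. The upper bounds hold for all $C$ and $L$.

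In particular, low noise improves the rate only when $\beta>2$.

As an illustration, consider Gaussian categories with distinct means and a common covariance, as in [1, Example 1]. The log-odds are affine, so $P_{\min}$ is not bounded away from zero and [1, Theorem 3] does not apply. However, $P_{\min}(x)\ge c_1e^{-c_2\|x\|}$ for some $c_1,c_2>0$. Hence $\mathbb E P_{\min}^{-2}<\infty$, and part (i) gives a square-root inequality.

### D. Comparison With Existing Results

TABLE I. SQUARE-ROOT CONSTANTS, MULTIPLIED BY $b$

| Range | $bC_\gamma$ in [1] | Optimal value $bC_*$ | Is $\delta>0$ needed? |
|---|---|---|---|
| $0\le\gamma<\frac12$ | $\Omega\sqrt{2/\delta}$ | given by (5), at most $\sqrt2$ | No |
| $\gamma=\frac12$ | $1$ | $1$ | No |
| $\frac12<\gamma<1$ | $\Omega(1-\delta)\delta^{-3/2}$ | given by (2), at most $\frac1{2(1-\gamma)}$ | No |
| $\gamma=1$ | $(1-\delta)\delta^{-3/2}$ | given by (2), $\sim\frac{k-2}{2k\delta}$ as $\delta\downarrow0$ | Yes |

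Since $\delta\le u\le1$, (2) and (6) give $C_\gamma/C_*\ge\Omega/\sqrt\delta$ for every $\gamma\ne\frac12$. For fixed $\gamma<1$, this is of order at least $k^{3/2}$.

Two special cases are not new. At $\gamma=\frac12$, Theorem 1 recovers the known quadratic calibration function [9], [10]. At $\gamma=0$, a constant free of $k$ and $\delta$ is known from [11], [12] and [13], and our contribution there is the exact value.

The exponent in Theorem 2 is the classical one. In place of $K$, Theorem 4 of [1] has $\{4(a+1)a^{-a/(a+1)}\}^{(a+1)/(a+2)}C^{1/(a+2)}$. For $a=1$ this equals $4C^{1/3}$, while $K\approx1.12\,C^{1/3}$. So the low noise bound improves even at $\gamma=\frac12$.

## IV. Conclusion

We have found the optimal comparison inequality for every SLS loss. A lower bound on the category probabilities is unnecessary when $\gamma<1$. When $\gamma=1$, the quantity that governs square-root bounds is the second negative moment of the smallest probability. For $\gamma<\frac12$ and risks beyond the range of (4), our description of $\Psi_\delta$ involves a scalar minimization and a convex minorant. We have not determined whether the function (3) is already convex there, and none of the results depends on this.

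## Appendix: Technical Proofs

Let $\mathbf 1$ be the vector of ones and $\mathbf e_j$ the $j$-th coordinate vector. For $\theta\ne0$, put $z_j=1-\theta g_j/b$, so that $\sum_jz_j=k$. Since $\sum_j\omega_jg_j=\theta\sum_jp_jg_j$ on $\mathcal V$,

$$Q_p(g)=\frac{b^2}{\theta^2}\Big(\sum_j\omega_jz_j^2-\Omega\Big),\qquad \min_{\sum_jz_j=k}\sum_j\omega_jz_j^2=H(\omega).\tag{7}$$

The minimum is attained at $z_j\propto1/\omega_j$, or by spreading $z$ equally over the zero weights if there are any. For $\theta=0$,

$$Q_p(g)-\inf_{\mathcal V} Q_p=\tfrac12\|g-2b(p-\mathbf 1/k)\|^2.\tag{8}$$

In both cases there is a bounded measurable pointwise minimizer $f^*$. Therefore $\Delta\mathcal E(f)$ is the expectation of the conditional excess risk. Also, $\Delta\mathcal R(f)=\mathbb E\,\varepsilon_f(X)$, where $\varepsilon_f=P_{(1)}-P_{\mathcal C_f}$.

**Proof of Proposition 1:** First suppose that all weights are positive. Let $\bar z_i=B/\bar\omega_i$, where $B=k/\sum_j\bar\omega_j^{-1}$. The score $\bar g_i=b(1-\bar z_i)/\theta$ is an increasing function of $\bar p_i$ for either sign of $\theta$. Hence $\bar g_2\ge\bar g_i$ for $i\in J$.

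The vector $p-\bar p$ sums to zero and is supported on indices where $\bar z_i=\bar z_2$. It follows that $\sum_i\omega_i\bar z_i^2=H(\bar\omega)$ and $\omega_i\bar z_i=B+\theta\bar z_2(p_i-\bar p_i)$. For any feasible $g$, convexity gives

$$\sum_i\omega_iz_i^2-H(\bar\omega)\ge2\sum_i\omega_i\bar z_i(z_i-\bar z_i)=\frac{2\theta^2\bar z_2}{b}\sum_{i\in J}[p_i-t]_+(g_2-g_i)\ge0 .$$

Together with (7), this proves (1) for positive weights.

It remains to show that both sides of (1) are continuous in $p$. This is clear for the right side. The left side is a difference of two functions of the form $p\mapsto\inf_{f\in S}\sum_jp_j\mathcal L(f,j)$. Such a function is upper semicontinuous, being an infimum of linear functions. It is lower semicontinuous because $\mathcal L\ge0$ and, for each $\zeta>0$, all $p'$ near $p$ satisfy $p'\ge(1-\zeta)p$. □

The next lemma is the usual convexification argument of [2]. Define

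$$\psi(\varepsilon)=\min\{D(p):p\in\Sigma_\delta,\ p_1-p_2=\varepsilon\},\qquad0\le\varepsilon\le\rho .$$

The minimum exists by the continuity argument above, which also covers $\theta=0$.

**Lemma 1:** If $(P_1(x),\dots,P_k(x))\in\Sigma_\delta$, then the conditional excess risk at $x$ is at least $\psi(\varepsilon_f(x))$. Moreover, $\Psi_\delta$ is the greatest convex minorant of $\psi$.

**Proof of Lemma 1:** The first claim follows by relabeling the categories, and from $\psi(0)=0$. The minorant is nonnegative, convex and zero at the origin, so it is nondecreasing. By Jensen's inequality it is at most $\Psi_\delta$.

Conversely, its value at $r$ is the infimum of $\pi\psi(\varepsilon_1)+(1-\pi)\psi(\varepsilon_2)$ over convex combinations with $\pi\varepsilon_1+(1-\pi)\varepsilon_2=r$. Let $X$ take two values with probabilities $\pi$ and $1-\pi$. At these points use minimizing vectors $p$ and scores that nearly attain $D(p)$. Adding a small positive multiple of $\mathbf e_2-\mathbf 1/k$ makes category 2 the unique prediction. Then $\Delta\mathcal R\ge r$, and $\Delta\mathcal E$ is arbitrarily close to the chosen combination. □

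We also need the cost of reversing a single pair. Suppose that the weights are positive and $\varepsilon=p_1-p_2\ge0$. Put $s=\omega_1+\omega_2$ and $R=\sum_{j\ge3}\omega_j^{-1}$. For $J=\{1\}$,

$$\sum_j\bar\omega_j^{-1}=\frac4s+R,\qquad\sum_j\omega_j^{-1}=\frac{4s}{s^2-\theta^2\varepsilon^2}+R .$$

Proposition 1 gives

$$D(p)\ge D_{\{1\}}(p)=\frac{4b^2k^2\varepsilon^2}{(4+Rs)\{4s+R(s^2-\theta^2\varepsilon^2)\}}.\tag{9}$$

Equality holds if $p_j\le(p_1+p_2)/2$ for all $j\ge3$, because the two pooled vectors then coincide. For $\theta=0$ the right side is $b^2\varepsilon^2$. Both claims then follow from (8), with minimizer $\bar g=2b(\bar p-\mathbf 1/k)$.

**Proof of Theorem 1, parts (i) and (iii):** In part (i), every weight is at least $u>0$. Hence $R\le(k-2)/u$ and $s\le\Omega-(k-2)u=\sigma$. The denominator in (9) increases in both $R$ and $s$. Both bounds, and equality in (9), are attained at $p^{\varepsilon,0}$. Thus $\psi$ is the rational function in (2).

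Since $\sigma-\theta\rho=2u$, its denominator is positive on $[0,\rho]$. Its power series has nonnegative coefficients, so $\psi$ is convex and $\psi(\varepsilon)/\varepsilon^2$ is nondecreasing. Lemma 1 gives the formulas for $\Psi_\delta$, $C_*$ and $C_{\rm loc}$. Finally, $2u\le\sigma\le1$ yields $M\sqrt\sigma\le k$.

In part (iii), both $p^{\varepsilon,0}$ and its pooled vector have a zero weight. Hence $\psi\equiv0$ by (1). □

**Proof of Theorem 1, part (ii):** Here $\theta<0$. Put $d=|\theta|\varepsilon$. In terms of weights, the constraint set defining $\psi(\varepsilon)$ is

$$\mathcal K(d)=\Big\{\omega\ge0:\ \sum_j\omega_j=\Omega,\ \ \max_j\omega_j\le u,\ \ \omega_2-\omega_1=d\Big\}.$$

Since $\Omega=ku-|\theta|\rho$ and $0<|\theta|\rho\le|\theta|(1-\delta)\le u$, we have

$$k-1\le\Omega/u<k.\tag{10}$$

For any nonnegative vector $\omega$, let $\ell$ solve $\omega_2-\ell=\sum_{i\ne2}[\ell-\omega_i]_+$. Call $I=\{2\}\cup\{i:\omega_i\le\ell\}$ the pool. Then $\ell$ is the mean of $\omega$ over $I$, and $\bar\omega$ replaces the entries in $I$ by $\ell$. Put

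$$N(\omega)=H(\bar\omega)-H(\omega),\qquad G(\omega)=\sum_j\omega_j-H(\omega).$$

Thus $\psi(\varepsilon)=b^2\theta^{-2}\min_{\mathcal K(d)}N$. By (7), $H$ is concave and positively homogeneous, hence superadditive. Also by (7), $N\le G$ and

$$G(\omega)=\max_{h\in\mathcal V}\sum_j(-2\omega_jh_j-\omega_jh_j^2).\tag{11}$$

We use two properties of $N$. First, for positive $\omega$, write $m=|I|$, $S=\sum_{i\in I}\omega_i^{-1}$ and $S'=\sum_{i\notin I}\omega_i^{-1}$. Then

$$N(\omega)=k^2\Big(\frac1{m/\ell+S'}-\frac1{S+S'}\Big).\tag{12}$$

If $\omega_2>\omega_1$, then $\omega$ is not constant on $I$, so $S>m/\ell$. In that case (12) is positive, strictly increasing in $S$ and strictly decreasing in $S'$.

Second, for $\lambda>0$ and $c\ge0$, the pooled version of $\lambda\omega+c\bar\omega$ is $(\lambda+c)\bar\omega$. Superadditivity therefore gives

$$N(\lambda\omega+c\bar\omega)\le\lambda N(\omega).\tag{13}$$

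*Step 1: The form of a minimizer.* We show that $\psi$ equals (3). For $\varepsilon=0$ both vanish, and for $\varepsilon=\rho$ the constraint set is a single point. Let $0<\varepsilon<\rho$, and let $\omega$ minimize $N$ on $\mathcal K(d)$. No probability equals one, so all weights are positive.

(a) *The entry $\omega_1$ is smallest, and so $1\in I$.* Otherwise, exchange it with a smallest entry. This preserves $N$, puts index 1 in the pool, and raises the gap to some $d'>d$. Apply (13) with $\lambda=d/d'$ and $c=1-\lambda$. The result lies in $\mathcal K(d)$ and has smaller $N$.

(b) *All entries in $I\setminus\{1,2\}$ are equal.* Otherwise, averaging them preserves $I$, $\ell$ and $S'$, and decreases $S$.

(c) *At most one entry outside $I$ is smaller than $u$.* Otherwise, moving two such entries slightly apart, with their sum fixed, preserves the pool and increases $S'$.

(d) *If $\omega_2<u$, then $I$ contains every index.* Suppose that $i\notin I$. For small $c>0$, add $c\ell$ to each entry in $I$ and subtract $cm\ell$ from $\omega_i$. Since $\omega_2$ is the largest entry in $I$, the resulting vector $\omega'$ lies in $\mathcal K(d)$. It has the same pool and the same entries on that pool as $\omega+c\bar\omega$, but a strictly larger $S'$. By (12) and (13), $N(\omega')<N(\omega+c\bar\omega)\le N(\omega)$, a contradiction.

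Now return to probabilities. If $p_2>\delta$, then (b) and (d) give $p_3=\dots=p_k=\delta+q$ for some $q$, so $p=p^{\varepsilon,q}$. If $p_2=\delta$, then by (b) and (c) the entries $p_3,\dots,p_k$ consist of copies of one level $\delta+q$, at most one intermediate value, and copies of $\delta$. If none of them is pooled, take $q=1$. After reordering these entries, we again have $p=p^{\varepsilon,q}$. Lemma 1 now proves the first assertion.

*Step 2: A convex lower bound.* Let $\omega$ minimize $N$ on $\mathcal K(d)$, where $d>0$. Then $1,2\in I$, by (a) or directly if $\varepsilon=\rho$. Lower every entry outside $I$ to $\ell$, and call the result $\omega^\circ$. It has gap $d$ and sum $k\ell\le\Omega$, and

$$G(\omega^\circ)\le N(\omega).\tag{14}$$

Indeed, for positive $\omega$, $G(\omega^\circ)$ is the expression (12) with $S'$ raised to $(k-m)/\ell$. If $\omega_1=0$, then (14) reads $k\ell\le H(\bar\omega)$, which holds because $\bar\omega\ge\ell\mathbf 1$.

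For $0\le d<\Omega$, define

$$G_0(d)=\min\Big\{G(\omega):\ \omega\ge0,\ \sum_j\omega_j=\Omega,\ \omega_2-\omega_1=d\Big\}.$$

This function is convex because $G$ is convex. By superadditivity, adding $(\Omega/k-\ell)\mathbf 1$ to $\omega^\circ$ does not increase $G$. Hence

$$\psi(\varepsilon)\ge b^2\theta^{-2}G_0(|\theta|\varepsilon)\qquad(0\le\varepsilon\le\rho).\tag{15}$$

At a positive vector, $\partial G/\partial\omega_j=1-z_j^2$, where $z_j=k\omega_j^{-1}/\sum_i\omega_i^{-1}$. The Lagrange conditions for $G_0$ are therefore $z_3=\dots=z_k$ and $z_1^2+z_2^2=2z_3^2$. By convexity they are sufficient. They hold at

$$\omega(\xi)=\frac{\Omega}{T(\xi)}(\xi,1,v,\dots,v),\qquad\text{with gap }\ d(\xi)=\frac{\Omega(1-\xi)}{T(\xi)} .$$

As $\xi$ runs from 0 to 1, $T$ increases from 1 to $k$, and $d(\xi)$ decreases from $\Omega$ to 0 with nonzero derivative. By (10), there is a unique $\xi_0\in(0,1)$ with $T(\xi_0)=\Omega/u$. Put $d_0=d(\xi_0)$.

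Since $\xi\le v\le1$, the vector $\omega(\xi)$ lies in $\mathcal K(d(\xi))$ exactly when $d(\xi)\le d_0$. As $N\le G$, equality holds in (15) on this range. The right side of (15) is convex, so it also agrees there with the greatest convex minorant of $\psi$. This proves (4).

*Step 3: The ratio $G_0(d)/d^2$ is strictly decreasing.* At $\omega(\xi)$ with $\xi<1$, the gradient of $G$ is $(1-z_3^2)\mathbf 1+\mu(\mathbf e_2-\mathbf e_1)$, where $\mu=(z_1^2-z_2^2)/2$. The chain rule gives $G_0'(d)=\mu$. Euler's identity for the homogeneous function $G$ gives $G_0=(1-z_3^2)\Omega+\mu d$. Thus

$$d\,G_0'-2G_0=\Omega(z_3^2-1)-G_0 .$$

Put $c=(z_1+z_2)/(2z_3)\in(1/\sqrt2,1)$, so that $z_1z_2=(2c^2-1)z_3^2$. Define

$$U=\frac{\sum_jz_j}{z_3}=k-2+2c,\qquad V=z_3\sum_j\frac1{z_j}=k-2+\frac{2c}{2c^2-1}.$$

Then $z_3=k/U$ and $G_0=\Omega\{1-k^2/(UV)\}$. Consequently,

$$d\,G_0'-2G_0=-\frac{\Omega\{2U^2V-k^2(U+V)\}}{U^2V}.$$

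Expansion gives

$$2U^2V-k^2(U+V)=\frac{4(k-2)(1-c)^2\{(3c+2)k-2(1-c)(1+2c)\}}{2c^2-1}>0,$$

which proves the claim.

*Step 4: The best constant.* Multiples of $\varepsilon^2$ are convex, so Lemma 1 gives $C_*^{-2}=\inf_{\varepsilon>0}\psi(\varepsilon)/\varepsilon^2$. Let $G_1(d)$ be the value of $G$ at the vector $(u-d,u,u_\varepsilon,\dots,u_\varepsilon)\in\mathcal K(d)$. The ratio $G_1(d)/d^2$ is continuous on $(0,|\theta|\rho]$, and it diverges at zero because $G_1(0)>0$. So the minimum in (5) exists. Since $N\le G$, it is at least $C_*^{-2}$.

For the converse, take $\omega$ and $\omega^\circ$ from Step 2. Put

$$y=u\mathbf 1-\omega^\circ\ge0,\qquad\lambda=\frac{ku-\Omega}{ku-k\ell}\in(0,1],\qquad\omega'=u\mathbf 1-\lambda y .$$

Then $\omega'\in\mathcal K(d')$ with $d'=\lambda d$. Replacing $h$ by $\lambda h$ in (11), and then using (14),

$$G(\omega')=\lambda^2\max_{h\in\mathcal V}\sum_j\{2y_jh_j-(u-\lambda y_j)h_j^2\}\le\lambda^2G(\omega^\circ)\le\lambda^2N(\omega).$$

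Thus $N(\omega)/d^2\ge G(\omega')/d'^2$. There are two cases.

If $d'\le d_0$, Step 3 gives $G(\omega')/d'^2\ge G_0(d_0)/d_0^2=G_1(d_0)/d_0^2$.

If $d'>d_0$, average the last $k-2$ entries of $\omega'$, which does not increase $G$. With the sum and gap fixed, $G$ is then a convex function of the second entry alone. By Step 2, its minimizer over nonnegative vectors has second entry larger than $u$. Since $\omega'_2\le u$, we obtain $G(\omega')\ge G_1(d')$. This proves (5).

It remains to prove (6). Taking $h$ proportional to $\mathbf e_1-\mathbf e_2$ in (11) gives

$$G(\omega)\ge\frac{d^2}{\omega_1+\omega_2}.\tag{16}$$

Hence $G_1(d)\ge d^2/(2u)$ and $C_*\le\sqrt{2u}/b$. Applying (16) to $\omega(\xi)$ as $\xi\to1$ gives $\liminf_{d\downarrow0}G_0(d)/d^2\ge k/(2\Omega)$. Evaluating (11) at $(\Omega/k)\mathbf 1+d(\mathbf e_2-\mathbf e_1)/2$ gives $G_0(d)\le d^2/(2\Omega/k-d)$ for small $d$. Therefore $C_{\rm loc}^2=2\Omega/(kb^2)$. The strict inequality in (6) follows from Step 3, and the last inequality from (10). □

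The remaining lower bounds use a common construction. Suppose that the weights are positive on a measurable set $A$. The optimal scores $\bar g$ found above are bounded and measurable in $p$. Use $\bar g+\zeta(\mathbf e_2-\mathbf 1/k)$ on $A$, and $f^*$ elsewhere. This predicts category 2 on $A$, and as $\zeta\downarrow0$ its excess $\mathcal L$-risk tends to the integral of $D$ over $A$. We call this *forcing category 2 on $A$*. A scalar $X$ is understood to lie on a coordinate axis of the input space.

**Proof of Theorem 2:** Wherever $\varepsilon_f>0$, we have $\varepsilon_f\ge P_{(1)}-P_{(2)}$. Hence $\Pr(0<\varepsilon_f\le h)\le Ch^a$. For $\lambda>0$ and $\varepsilon\ge0$,

$$[\lambda\varepsilon-\varepsilon^2]_+\le\int_{\lambda/2}^\lambda(2h-\lambda)\,\mathbb 1(0<\varepsilon\le h)\,dh .$$

Indeed, the right side is $\lambda^2/4$ when $0<\varepsilon<\lambda/2$, and equality holds otherwise. Taking expectations gives

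$$\mathbb E[\lambda\varepsilon_f-\varepsilon_f^2]_+\le\kappa\lambda^{a+2},\qquad\kappa=\frac{C(a+2^{-a-1})}{(a+1)(a+2)}.\tag{17}$$

By Lemma 1, $\mathbb E\varepsilon_f^2\le C_*^2\eta$. Thus $\Delta\mathcal R\le C_*^2\eta/\lambda+\kappa\lambda^{a+1}$. The choice $\lambda^{a+2}=C_*^2\eta/\{(a+1)\kappa\}$ proves the first bound.

Next fix $C_1>C_{\rm loc}$. There is $\varepsilon_1>0$ such that $C_1^2\Psi_\delta(\varepsilon)\ge\varepsilon^2$ on $[0,\varepsilon_1]$. By convexity, $C_1^2\Psi_\delta(\varepsilon)\ge\varepsilon_1\varepsilon$ for larger $\varepsilon$. So for $\lambda\le\varepsilon_1$ and all $\varepsilon\in[0,\rho]$,

$$\lambda\varepsilon-C_1^2\Psi_\delta(\varepsilon)\le[\lambda\varepsilon-\varepsilon^2]_+ .$$

By Lemma 1 and (17), $\Delta\mathcal R\le C_1^2\eta/\lambda+\kappa\lambda^{a+1}$ for these $\lambda$. The optimal $\lambda$ tends to zero with $\eta$. Hence $\Phi(\eta)\le K(C_1^2\eta)^{(a+1)/(a+2)}$ for small $\eta$.

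For the lower bound, let $p(\varepsilon)=p^{\varepsilon,0}$ if $\gamma\ge\frac12$, and $p(\varepsilon)=\varepsilon\mathbf e_1+(1-\varepsilon)\mathbf 1/k$ otherwise. For $\varepsilon\le\rho$, this vector lies in $\Sigma_\delta$, and its two largest entries are $p_1$ and $p_2=p_1-\varepsilon$. The equality case of (9) gives $D(p(\varepsilon))\sim\varepsilon^2/C_{\rm loc}^2$ as $\varepsilon\downarrow0$. For $\gamma<\frac12$, this uses $s\to2\Omega/k$ and $Rs\to2(k-2)$.

Let $X$ be uniform on $(0,1)$ and let $\lambda$ be small. Use the conditional vector $p(m(x))$, where

$$m(x)=\max\{\lambda/2,(x/C)^{1/a}\}\ \text{ on }A=(0,C\lambda^a),\qquad m(x)=\rho\ \text{ elsewhere}.$$

For $h<\rho$ we have $\{m\le h\}\subseteq(0,Ch^a]$, and for $h\ge\rho$ we have $Ch^a\ge1$. So Assumption 1 holds. Direct integration gives

$$\int_Am=(a+2)\kappa\lambda^{a+1},\qquad\int_Am^2=(a+1)\kappa\lambda^{a+2}.$$

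Fix $C_2<C_{\rm loc}$, choose $\lambda$ so that $\int_Am^2=C_2^2\eta$, and force category 2 on $A$. For small $\eta$, we obtain $\Delta\mathcal E\le\eta$ and $\Delta\mathcal R\ge\int_Am=K(C_2^2\eta)^{(a+1)/(a+2)}$. Letting $C_1$ and $C_2$ tend to $C_{\rm loc}$ completes the proof. □

**Proof of Theorem 3:** Here $b=\alpha$ and $u=\delta$. Apply Lemma 1 and (2) at each $x$, with $\delta=P_{\min}(x)$. Points with $P_{\min}=1/k$ have $\varepsilon_f=0$ and can be ignored. We obtain

$$\Delta\mathcal E(f)\ge\mathbb E\frac{\varepsilon_f^2}{C_*(P_{\min})^2}\ge4\alpha^2\,\mathbb E[P_{\min}^2\varepsilon_f^2].\tag{18}$$

(i) The upper bound follows from (18) and the Cauchy–Schwarz inequality. For the lower bound, let $X\sim\nu$ and $A=[1/n,1/k-1/n]$, with $n$ so large that $\nu(A)>0$. At $x$, use $p^{\varepsilon,0}$ with $\delta=x$ and $\varepsilon=\lambda C_*(x)^2\mathbb 1(x\in A)$. This is admissible for small $\lambda$, and $P_{\min}(x)=x$. Force category 2 on $A$. By (2), as $\lambda\downarrow0$,

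$$\Delta\mathcal R=\lambda\int_AC_*^2\,d\nu,\qquad\Delta\mathcal E=(1+o(1))\lambda^2\int_AC_*^2\,d\nu .$$

Letting $\lambda\downarrow0$ and then $n\to\infty$ proves optimality. Since $2/k\le\sigma\le1$ and $(k-2)\sigma\le M\le k$, the product $\delta C_*(\delta)$ lies between two positive constants. This gives the moment criterion.

(ii) Write $r=\Delta\mathcal R(f)$, and assume $r>0$. By (18), Assumption 2 and the Cauchy–Schwarz inequality, for $0<h<1$,

$$r\le Lh^\beta+\frac{\sqrt\eta}{2\alpha}\big\{\mathbb E[P_{\min}^{-2}\mathbb 1(P_{\min}>h)]\big\}^{1/2}\le Lh^\beta+\frac{\sqrt\eta}{2\alpha}\Big(1+2L\int_h^1t^{\beta-3}dt\Big)^{1/2}.$$

Taking $h=\eta^{1/(\beta+2)}$ proves the upper bounds for $\beta\le2$.

For $\beta>2$, let $\pi=\Pr(\varepsilon_f>0)$. Assumption 1 and Markov's inequality give $\pi\le Ch^a+r/h$ for all $h>0$, so $\pi\lesssim r^{a/(a+1)}$. Also,

$$\mathbb E[P_{\min}^{-2}\mathbb 1(\varepsilon_f>0)]\le\int_0^\infty2t^{-3}\min(Lt^\beta,\pi)\,dt\lesssim\pi^{1-2/\beta}.$$

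By (18) and the Cauchy–Schwarz inequality, $r^2\lesssim\eta\,r^{a(1-2/\beta)/(a+1)}$. Rearranging gives the third upper bound.

For the lower bounds, let $X$ be uniform on $(0,1)$. At $x$, use $p^{m(x),0}$ with $\delta=x^{1/\beta}/(2k)$, where $0<m(x)\le\frac12$ and $(2m(x))^a\ge x$. This is admissible because $1-k\delta\ge\frac12$. Assumptions 1 and 2 hold, since $\Pr(m\le h)\le(2h)^a$ and $\Pr(P_{\min}\le h)\le(2kh)^\beta$.

Here $\sigma\ge\frac12+\frac1k$. Hence $M\ge(k-2)/2$ and $\sigma M-(k-2)m^2\ge(k-2)/k$. By (2), forcing category 2 on a set $A$ gives

$$\Delta\mathcal R\ge\int_Am(x)\,dx,\qquad\Delta\mathcal E\lesssim\int_Ax^{2/\beta}m(x)^2\,dx .$$

Take $m=\frac12$ outside $A$, and make the following choices for small $\lambda$. Each satisfies the conditions on $m$.

- For $\beta<2$, take $A=(0,\lambda)$ and $m=\frac12$. Then $\Delta\mathcal R\gtrsim\lambda$ and $\Delta\mathcal E\lesssim\lambda^{1+2/\beta}$.
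- For $\beta=2$, take $A=(\lambda,\lambda^{a/(a+1)})$ and $m=\lambda/(2x)$. Then $\Delta\mathcal R\gtrsim\lambda\log(1/\lambda)$ and $\Delta\mathcal E\lesssim\lambda^2\log(1/\lambda)$.
- For $\beta>2$, take $A=(0,\lambda^a)$ and $m=\lambda/2$. Then $\Delta\mathcal R\gtrsim\lambda^{a+1}$ and $\Delta\mathcal E\lesssim\lambda^{a+2+2a/\beta}$.

In each case, choose $\lambda$ so that the upper bound on $\Delta\mathcal E$ equals $\eta$. This gives the stated rate. □
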